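\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{def1}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\im}{\operatorname{im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\By}{\mathfrak{B}^{\mathbf{y}}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Near-optimal control refinement for linear DAE systems: Converse theorems via simulation relations with preview}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllers for an abstract model of a difference algebraic equation (DAE) system can be refined whenever the two models are linked by an approximate simulation relation. In this paper, we compare this sufficient condition with the best precision $\eps^*$ to which all well-posed abstract controllers can be refined by any method. We show that simulation relations can lose a factor arbitrarily close to $2n-3$, where $n$ is the concrete state dimension. We then remove the loss by running the abstract model $N$ steps ahead. For an unconstrained linear DAE system with an arbitrary pencil, and for an arbitrary abstraction, an explicit controller attains the precision $(1+O(1/N))\eps^*$. Under compact convex constraints that can be met with a uniform margin, it attains $\eps^*+O(1/N)$. The constants depend only on the concrete system, and the rate $1/N$ is optimal in both cases. Finally, for an unconstrained concrete system and a linear abstraction whose driving variable ranges over a symmetric set containing zero, a static linear interface without preview attains $\sqrt2(2n+1)^2\eps^*$.
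\end{abstract}

\section{Introduction}
Models of process plants, circuits and mechanisms often combine difference equations with algebraic ones, and they are usually too large for direct controller synthesis. Control refinement offers a way around this. A controller is designed for a simple abstract model and is then turned into a controller for the concrete DAE system, with a guaranteed bound on the distance between the two outputs. Every specification on the abstract model has to be tightened by this bound, so its size matters.

For state space systems, such bounds come from the hierarchical control framework of Girard and Pappas~\cite{gp09}. Chen~\cite[Theorems 11 and 16]{chen} carried the framework over to regular, reachable and observable DAE systems: if there is a suitably initialized simulation relation of precision $\eps$, then well-posed abstract controllers can be refined with precision $\eps$. This theorem was developed further in~\cite{ifac,tac}, which are the works closest to ours. Recent extensions of hierarchical control treat nonlinear systems~\cite{niu} and less conservative relations~\cite{huang}. In these refinement theorems a relation or a simulation function is a hypothesis. Converse results are known for a prescribed control architecture~\cite{reissig,calbert} and for a prescribed form of simulation function~\cite{rungger}. They do not say whether a different refinement could be much more precise.

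In this paper, we take as the benchmark the best precision $\eps^*$ of any refinement, which may be nonlinear and may use the entire future of the abstract closed loop. Let $\eps_N$ be the best precision of a simulation relation that sees $N$ abstract steps ahead. Thus $\eps_0$ is the best that the theorem of~\cite{chen} can certify. For a linear concrete DAE system with $n$ states we prove the following.
\begin{itemize}
\item Without constraints, $\eps^*\le\eps_N\le(1+\frac{\kappa}{N-n+2})\eps^*$ for $N\ge n-1$. The pencil and the abstraction are arbitrary, and $\kappa$ depends only on the concrete system. An additive version holds under compact convex constraints with a margin (Theorem~\ref{main}). The rate is optimal (Proposition~\ref{rate}).
\item If the concrete system is unconstrained and the abstraction is linear with a symmetric driving set containing zero, then $\eps_0\le\sqrt2(2n+1)^2\eps^*$, by means of a static linear interface (Theorem~\ref{linear}).
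\item In that linear class, $\eps_0/\eps^*$ can exceed any number below $2n-3$. The same is true of $\eps_N/\eps^*$ for each fixed $N$ (Theorem~\ref{gap}).
\end{itemize}

Several ingredients are borrowed. Simulation with lookahead comes from automata theory~\cite{clemente}. Our formula for $\eps^*$ is a variant of the language metric of~\cite{gp07}, where that metric is bounded by the simulation metric; we prove bounds in the opposite direction. Averaging overlapping plans is the idea of averaging fixed horizon control~\cite{lin}, which gives a ratio $1+O(1/N)$ for summed costs. We combine it with a geometric correction to obtain a bound at every time instant. Section~V uses the lossless completion familiar from $H_\infty$ theory~\cite{francis} and an impulse response estimate as in~\cite{boyd}. Comparisons with noncausal controllers are known for quadratic costs~\cite{goel,seiler}. For safety control, \cite{ozay} proves that projected invariant sets converge exponentially in the preview length, under interiority assumptions. Proposition~\ref{rate} shows that the refinement precision behaves differently.

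Section~II states the problems. Section~III introduces driving variable systems and simulation relations with preview. Sections~IV and~V treat refinement with and without preview, and Section~VI concludes. The proofs are collected in the Appendix.

\subsection*{Notation}
\begin{itemize}
\item The time axis is $\mathbb{T}=\mathbb{N}_0$.
\item $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm.
\item For a signal $y$, $\|y\|_\infty=\sup_t\|y(t)\|\in[0,\infty]$.
\item For a set $\mathfrak{B}$ of signals, $\mathcal{E}_\eps(\mathfrak{B})$ consists of all $y$ with $\|y-w\|_\infty\le\eps$ for some $w\in\mathfrak{B}$.
\item The infimum of the empty set is $\infty$.
\end{itemize}

\section{Framework \& Problem statement}
\noindent We first describe the two systems and their controllers in behavioral terms, and then formulate the problems.

\subsection{Concrete and abstract systems}
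The \emph{concrete} system is
\begin{equation}\label{dae}
\Sigma:\left\{
\begin{aligned}
Ex(t+1)&=Ax(t)+Bu(t);\\
y(t)&=Cx(t),\quad x(0)\in X_0,
\end{aligned}\right.
\end{equation}
subject to $(x(t),u(t))\in Z\subseteq\R^n\times\R^p$, with $n\ge1$ and $y(t)\in\R^k$. The matrices $E,A\in\R^{l\times n}$ need not be square. We do not assume regularity, reachability or observability. A \emph{trajectory} is a solution on $\mathbb{T}$ that respects $Z$, and $\By(x)$ is the set of outputs of trajectories starting at $x$. We assume that $X_0\neq\emptyset$ and that a trajectory starts at every $x\in X_0$. Two cases will be considered.
\begin{itemize}
\item[(U)] $Z=\R^n\times\R^p$.
\item[(C)] $Z$ is compact and convex, and there is $\rho>0$ with the following property. From every $x\in X_0$ there is a trajectory $(x^\circ,u^\circ)$ such that, for all $t$, the closed ball of radius $\rho$ around $(x^\circ(t),u^\circ(t))$ lies in $Z$.
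\end{itemize}

The \emph{abstract} system $\Sigma_a$ is any transition system with states $z\in X_a$, initial states $X_{a0}\ne\emptyset$, transitions $z\to z'$ and output $w=\mathcal{O}_a(z)\in\R^k$. Its inputs are left out of the notation. In particular, $\Sigma_a$ may be a DAE system with arbitrary constraints. We assume that every state has a successor. This is achieved by deleting the states without an infinite continuation, which does not change the behavior. The set of outputs of infinite paths from $z$ is $\By_a(z)$.

\subsection{Control refinement}
The following notions are those of~\cite{chen,ifac}.
\begin{def1}
\textit{A controller is a set of signals, and the controlled behavior is its intersection with the behavior of the system. The controller is well-posed if each initial state has exactly one continuation in the controlled behavior. The well-posed controllers of $\Sigma$ form the set $\mathfrak{C}(\Sigma)$.}
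\end{def1}

Hence every choice of one trajectory per initial state is a well-posed controller.

\begin{def1}
\textit{A controller $\Sigma_c\in\mathfrak{C}(\Sigma)$ is an $\eps$-refinement of $\Sigma_{c_a}\in\mathfrak{C}(\Sigma_a)$ if the controlled output behaviors satisfy $\By_{\Sigma\times\Sigma_c}\subseteq\mathcal{E}_\eps(\By_{\Sigma_a\times\Sigma_{c_a}})$. We call $\eps\ge0$ achievable if every $\Sigma_{c_a}\in\mathfrak{C}(\Sigma_a)$ has an $\eps$-refinement. The optimal precision $\eps^*$ is the infimum of the achievable values.}
\end{def1}

\subsection{Problem statement}
The exact and approximate refinement problems of~\cite{chen} are solvable precisely when $0$ and $\eps$, respectively, are achievable. Those problems range over all well-posed controllers, not only the linear ones, and so do our converse statements.

\begin{problem}\label{p1}
\textit{Characterize $\eps^*$ by simulation relations, and construct refinements whose precision approaches $\eps^*$.}
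\end{problem}

\begin{problem}\label{p2}
\textit{Bound the loss, relative to $\eps^*$, that results from using only ordinary simulation relations.}
\end{problem}

\section{Models, Behavior \& Properties}
\noindent This section prepares the tools: a state space form of (\ref{dae}), a formula for $\eps^*$, and relations with preview.

\subsection{Driving variable systems}
The driving variable (DV) system of~\cite{chen,ifac} requires $[E\ \ {-B}]$ to have full row rank. This requirement is removed by the standard restriction to the consistent subspace, cf.~\cite{megawati}. Let $\mathcal{X}$ be the subspace of states from which the equation $Ex(t+1)=Ax(t)+Bu(t)$ has a solution on $\mathbb{T}$, with $Z$ ignored.

\begin{lem}\label{dvlem}
\textit{There are matrices $A_d,B_d,C_u,D_u$ with $A_d\mathcal{X}+\im B_d\subseteq\mathcal{X}$ such that $(x,u)$ is a solution if and only if $x(0)\in\mathcal{X}$ and, for some signal $s$,
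\begin{equation}\label{dv}
\begin{aligned}
x(t+1)&=A_dx(t)+B_ds(t);\\
u(t)&=C_ux(t)+D_us(t).
\end{aligned}
\end{equation}
Along a solution, and for any value of $s(t)$, the equations (\ref{dv}) are equivalent to
\begin{equation}\label{ctrl}
\Sigma_c:\left\{
\begin{aligned}
B_d^Tx(t+1)&=B_d^TA_dx(t)+B_d^TB_ds(t);\\
u(t)&=C_ux(t)+D_us(t).
\end{aligned}\right.
\end{equation}}
\end{lem}

The controller (\ref{ctrl}) has the form used in~\cite{chen}. It remains to choose $s$.

\subsection{The optimal precision}
For an abstract state $z$ and a concrete state $x$, put
\[
d(z,x)=\sup_{w\in\By_a(z)}\ \inf_{y\in\By(x)}\|y-w\|_\infty .
\]

\begin{lem}\label{trace}
\textit{If $\eps$ is achievable, then for every $x\in X_0$ there is $z\in X_{a0}$ with $d(z,x)\le\eps$. Moreover,
\[
\eps^*=\sup_{x\in X_0}\inf_{z\in X_{a0}}d(z,x).
\]}
\end{lem}

\subsection{Simulation relations with preview}
An \emph{$N$-window} is a path $\mathbf{z}=(z_0,\dots,z_N)$ of $\Sigma_a$.

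\begin{def1}\label{prev}
\textit{A set $\mathcal{R}$ of pairs $(\mathbf{z},x)$ is an $N$-preview simulation relation of precision $\eps$ if every $(\mathbf{z},x)\in\mathcal{R}$ satisfies:\\
1. $\|Cx-\mathcal{O}_a(z_0)\|\le\eps$;\\
2. for every transition $z_N\to z_{N+1}$ there are $u,x^+$ with $Ex^+=Ax+Bu$, $(x,u)\in Z$ and $((z_1,\dots,z_{N+1}),x^+)\in\mathcal{R}$.\\
It is initialized if for every $x\in X_0$ there is $z\in X_{a0}$ such that $(\mathbf{z},x)\in\mathcal{R}$ for all $N$-windows starting at $z$. The infimum of the precisions of initialized relations is denoted by $\eps_N$.}
\end{def1}

For $N=0$ this is the hypothesis of the refinement theorems of~\cite{chen}. A positive $N$ needs no additional measurements. The abstract closed loop runs inside the refined controller and is determined by its initial state, so it can be run ahead of the plant. The usual refinement argument therefore still applies.

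\begin{prop}\label{sound}
\textit{If there is an initialized $N$-preview simulation relation of precision $\eps$, then $\eps$ is achievable. Hence $\eps^*\le\eps_N$.}
\end{prop}

We will obtain relations from tracking rules as follows.

\begin{lem}\label{strategy}
\textit{Suppose that for each $x\in X_0$ there are a state $z\in X_{a0}$ and a rule that assigns to every infinite path from $z$ a trajectory from $x$ with $\|y-w\|_\infty\le\eps$. If $x(t)$ depends on the path only through $z(0),\dots,z(t+N)$, then there is an initialized $N$-preview simulation relation of precision $\eps$.}
\end{lem}

\section{Control refinement with preview for DAEs}
\noindent In this section, we solve Problem~\ref{p1}. We fix $N\ge n-1$ and put $L=N-n+2$. The interface solves one finite convex problem per step, averages the last $L$ solutions, and corrects the average by feedback.

\subsection{Window problems}
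Let $\mathcal{X}_r\subseteq\mathcal{X}$ be the reachable subspace of $(A_d,B_d)$. Fix $x_0\in X_0$ and an abstract output $w$. For $j\ge0$, the $j$th \emph{window problem} is
\begin{equation}\label{plan}
\text{minimize}\quad\max_{j\le t\le j+N+1}\|Cx^j(t)-w(t)\|
\end{equation}
over all $(x^j,u^j,s^j)$ that obey (\ref{dv}) and the constraint $Z$ on this interval. The initial condition is $x^0(0)=x_0$ for $j=0$, and $x^j(j)\in A_d^jx_0+\mathcal{X}_r$ for $j\ge1$.

Every trajectory from $x_0$ restricts to a feasible point. The minimum is attained: under (U) it is a distance to an affine subspace of finite dimension, and under (C) the feasible pairs $(x^j,u^j)$ form a compact set. We select a minimizer by a fixed rule and call it \emph{plan $j$}. For $j<0$, plan $j$ means plan $0$.

Let $\delta_N(z,x_0)$ be the supremum of the value of (\ref{plan}) over $j\ge0$ and $w\in\By_a(z)$, and put
\[
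\delta_N=\sup_{x\in X_0}\inf_{z\in X_{a0}}\delta_N(z,x).
\]
Restricting trajectories to windows gives
\begin{equation}\label{lower}
\delta_N(z,x)\le d(z,x),\qquad\text{and so}\quad\delta_N\le\eps^*.
\end{equation}

\subsection{The averaged interface}
Two plans with similar outputs can have very different states. We therefore measure $x\in\mathcal{X}_r$ by the seminorm
\[
\mu(x)=\min_s\max_{0\le t<n}\|Cx(t)\|,
\]
where $x(t)$ obeys (\ref{dv}) with $x(0)=x$. Let $\mathcal{V}$ be its kernel. The next lemma is standard geometric control theory~\cite{tsh}.

\begin{lem}\label{gain}
\textit{We have $\mathcal{V}\subseteq\ker C$, and there is a gain $K$ such that $F=A_d+B_dK$ satisfies $F\mathcal{V}\subseteq\mathcal{V}$ and $F^n\mathcal{X}_r\subseteq\mathcal{V}$.}
\end{lem}

Under (U) we use this gain and set
\begin{equation}\label{kappaU}
\kappa=2\sum_{i=0}^{n-1}\sup\{\|CF^ix\| : x\in\mathcal{X}_r,\ \mu(x)\le1\}.
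\end{equation}
This number is finite, since each $CF^i$ vanishes on $\mathcal{V}$.

Under (C) we use a deadbeat gain $K$, so that $F=A_d+B_dK$ satisfies $F^n\mathcal{X}_r=\{0\}$. With $D$ the diameter of $Z$, we set
\begin{equation}\label{kappaC}
\begin{gathered}
c=D\sum_{i=0}^{n-1}\left\|\begin{bmatrix}I\\C_u+D_uK\end{bmatrix}F^i\big|_{\mathcal{X}_r}\right\|,\\
\kappa'=\frac{cD\|C\|}{\rho},\qquad\theta=\frac{c}{c+\rho L}.
\end{gathered}
\end{equation}
We write $s^\circ$ for a driving signal of the trajectory $(x^\circ,u^\circ)$ from $x_0$. The interface is given as Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Averaged interface}\label{alg}
\begin{algorithmic}[1]
\State Set $\tilde x(0)=x_0$;
\For{$t=0,1,2,\dots$}
\State Compute plan $t$ from $w(t),\dots,w(t+N+1)$;
\State $(\bar x,\bar u,\bar s)(t)=\frac1L\sum_{j=t-L+1}^{t}(x^j,u^j,s^j)(t)$;
\State $\tilde s(t)=\bar s(t)+K(\tilde x(t)-\bar x(t))$;
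\State $\tilde x(t+1)=A_d\tilde x(t)+B_d\tilde s(t)$;
\State Under (U), set $s(t)=\tilde s(t)$;
\State Under (C), set $s(t)=(1-\theta)\tilde s(t)+\theta s^\circ(t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main result: near-optimal control refinement for DAEs}
\begin{thm}\label{main}
\textit{Let $\Sigma$ satisfy (U) or (C), let $\Sigma_a$ be arbitrary, and let $N\ge n-1$ and $L=N-n+2$. For $x_0\in X_0$, $z\in X_{a0}$ and $w\in\By_a(z)$, the controller (\ref{ctrl}) with Algorithm~\ref{alg} produces a unique trajectory of $\Sigma$ from $x_0$, and
\begin{equation}\label{pathwise}
\|y-w\|_\infty\le
\begin{cases}
(1+\kappa/L)\,\delta_N(z,x_0)&\text{under (U)},\\
\delta_N(z,x_0)+\kappa'/L&\text{under (C)}.
\end{cases}
\end{equation}
Consequently,
\[
\delta_N\le\eps^*\le\eps_N\le
\begin{cases}
(1+\kappa/L)\,\delta_N&\text{under (U)},\\
\delta_N+\kappa'/L&\text{under (C)},
\end{cases}
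\]
and both $\eps_N$ and $\delta_N$ tend to $\eps^*$ as $N\to\infty$. The constants $\kappa,\kappa'$ do not depend on $\Sigma_a$ or $N$.}
\end{thm}

Every precision $\eps>\eps^*$ is thus certified by a relation with finite preview. No relation has to be supplied in advance, and $\eps^*$ is enclosed from both sides by the worst case of finite convex problems. For exact refinement, no limit is needed.

\begin{cor}\label{exact}
\textit{Under (U), every well-posed controller of $\Sigma_a$ has an exact refinement if and only if there is an initialized $(n-1)$-preview simulation relation of precision $0$.}
\end{cor}

The number $n-1$ cannot be lowered. Take the delay line $y(t+n)=u(t)$ starting at rest, and an abstraction that emits $n$ zeros and then branches to the constant $1$ or $-1$. Exact refinement is possible. However, $x(1)$ fixes $y(n)$ and is chosen from $z(0),\dots,z(N+1)$, so precision $0$ requires $N+1\ge n$.

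The next example shows that the rate in Theorem~\ref{main} cannot be improved by any other interface.

\begin{exmp}\label{ex1}
Let $\Sigma$ be the shift register of a scalar signal $h$, with $x(t)=(h(t-2),\dots,h(t+2))$, $u(t)=h(t+3)$, $X_0=\{0\}$ and
\[
y(t)=\begin{bmatrix}h(t)\\h(t+2)-h(t-1)\\h(t+1)-h(t-2)\end{bmatrix}.
\]
Take $Z=\R^6$, which gives (U), or $Z=[-2,2]^6$, which gives (C). Let $e_1,e_2,e_3$ be the unit vectors of $\R^3$. The abstraction first emits three zeros. After these, and after each block, it chooses between emitting the block $(0,e_2,-e_3)$ and emitting $2e_1$ or $-2e_1$ followed by zeros forever.

This takes nine states: three initial ones, three for the block, two for $\pm2e_1$ and a sink. Coding them by unit vectors turns $\Sigma_a$ into the linear system $z(t+1)=u_a(t)$ with a finite constraint set. \QED
\end{exmp}

\begin{prop}\label{rate}
\textit{In Example~\ref{ex1}, for either choice of $Z$, we have $\eps^*=1$ and $\eps_N\ge1+3/(N+4)$ for all $N\ge0$.}
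\end{prop}

\begin{rem}
The margin in (C) cannot be dropped. Let $x_1(t+1)=0$, $x_2(t+1)=x_2(t)+u(t)$, $y=x_2$ and $x(0)=(1,0)$, with the constraints $|u|\le x_1\le1$ and $|x_2|\le1$. Then $y$ is constant from time $1$ on. Let the abstraction emit zeros, except that it may once branch to the value $2$ or $-2$ at any time $t\ge1$. Then $\eps^*=1$, while $\eps_N\ge2$ for every $N$.
\end{rem}

\begin{rem}
As in~\cite{chen}, refinement is a requirement on outputs. Under (U), here and in Section~V, we do not claim that states and inputs stay bounded. Signals that must stay small should be appended to the output, or constrained as in (C).
\end{rem}

\section{Control refinement without preview for DAEs}
\noindent We now turn to Problem~\ref{p2}. This case matters when the abstract decisions are taken online. We assume (U) and the following.
\begin{itemize}
\item[(L)] $\Sigma_a$ is a linear DAE system with DV form
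\[
z(t+1)=A_{da}z(t)+B_{da}v(t),\quad w(t)=C_az(t).
\]
Its only constraint is $v(t)\in S_a$, where $0\in S_a=-S_a$.
\end{itemize}
This covers both the free and the norm-bounded driving variables of~\cite{chen}.

\subsection{A lossless representation}
Let $\mathcal{Y}=\By(0)$ be the space of concrete outputs from rest. Signals on $\mathbb{T}$ are extended by zero to $\mathbb{Z}$. The following change of variables separates the part of an error that the concrete system can influence. Its condition number is bounded in terms of $n$ alone.

\begin{lem}\label{lossless}
\textit{Under (U), there are $k_1+k_2=k$ and a linear shift-invariant bijection $\Theta$, from the bounded signals $(a,b):\mathbb{Z}\to\R^{k_1}\times\R^{k_2}$ to the bounded signals $e:\mathbb{Z}\to\R^k$, such that:\\
1. $\Theta$ and $\Theta^{-1}$ have gain at most $2n+1$ for $\|\cdot\|_\infty$;\\
2. $(\Theta^{-1}e)(t)$ depends only on $e(t),e(t+1),\dots$;\\
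3. the bounded elements of $\mathcal{Y}$ are exactly the signals $\Theta(a,0)$ with $a$ bounded and $a(t)=0$ for $t<0$.}
\end{lem}

\subsection{Main result: a converse theorem for linear abstractions}
\begin{thm}\label{linear}
\textit{Assume (U) and (L). There are matrices $R,Q,K_0$, independent of $S_a$, $X_0$ and $X_{a0}$, such that the controller (\ref{ctrl}) with the interface
\begin{equation}\label{lin}
s(t)=Rv(t)+Qz(t)+K_0x(t)
\end{equation}
satisfies
\[
\|y-w\|_\infty\le\sqrt2\,(2n+1)^2\,d(z(0),x(0))
\]
for all consistent initial states and all $v:\mathbb{T}\to S_a$. Consequently,
\[
\eps^*\le\eps_0\le\sqrt2\,(2n+1)^2\,\eps^* .
\]}
\end{thm}

The interface (\ref{lin}) has the same form as those in~\cite{gp09,chen}, but no constrained Sylvester equation is assumed to be solvable. The factor does not depend on the system matrices, on the order of the abstraction, or on the numbers of inputs and outputs. The case $d=0$ belongs to the classical theory of exact linear simulation, cf.~\cite{schaft}; the contribution here is the bound for $d>0$.

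The factor has to grow with $n$, even if nonlinear interfaces and arbitrary relations are allowed.

\begin{exmp}\label{ex2}
Let $n\ge2$, $r=n-1$, $0<\lambda_1<\dots<\lambda_r<1$, $\beta_i=1-\lambda_i$ and $\sigma>0$. For $i=1,\dots,r$, consider
\begin{align*}
\Sigma:\quad&\lambda_ix_i(t+1)=x_i(t)-\beta_iu(t),\quad x_n(t+1)=u(t);\\
\Sigma_a:\quad&\lambda_iz_i(t+1)=z_i(t)-(-1)^i\beta_iv(t),\quad|v(t)|\le1.
\end{align*}
The outputs are $y=(\sigma x_1,\dots,\sigma x_r,x_n)$ and $w=(\sigma z_1,\dots,\sigma z_r,0)$, and both systems start at zero. Conditions (U) and (L) hold. Moreover, $\Sigma$ is regular, reachable and observable, as assumed in~\cite{chen}. \QED
\end{exmp}

\begin{thm}\label{gap}
\textit{For every $n\ge2$, $N\ge0$ and $\delta>0$, the parameters of Example~\ref{ex2} can be chosen such that
\[
\eps^*\le1+\delta\qquad\text{and}\qquad\eps_N\ge2n-3-\delta .
\]}
\end{thm}

For $N=0$, no ordinary simulation relation for such a pair has precision below $2n-3-\delta$. For the same pair, Algorithm~\ref{alg} with a sufficiently long preview attains $1+2\delta$.

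\section{Conclusions}
\noindent In this paper, we compared control refinement via simulation relations with the best possible refinement. For linear DAE systems that are unconstrained, or have compact convex constraints with a margin, relations with preview characterize the optimal precision. An explicit controller approaches it at the rate $1/N$, which is optimal over arbitrary abstractions. Under (U) and (L), the worst-case loss of ordinary simulation relations lies between the factors $2n-3$ and $\sqrt2(2n+1)^2$.

We have not determined the exact order of this loss. It also remains open whether the convergence in $N$ is faster than $1/N$ under (L).

\appendices
\section{\textbf{Proofs}}

\subsection{Proof of Lemma \ref{dvlem}}
\begin{proof}
Every state of a solution lies in $\mathcal{X}$. For $x\in\mathcal{X}$, the pairs $(x^+,u)\in\mathcal{X}\times\R^p$ with $Ex^+-Bu=Ax$ form a nonempty coset of
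\[
\mathcal{N}=\{(x^+,u)\in\mathcal{X}\times\R^p : Ex^+=Bu\}.
\]
Choose an element of this coset for each vector of a basis of $\mathcal{X}$, and extend linearly to a map $x\mapsto(A_dx,C_ux)$ on $\R^n$. Let the columns of $[B_d^T\ D_u^T]^T$ span $\mathcal{N}$. This gives the first claim.

Clearly (\ref{dv}) implies (\ref{ctrl}). Conversely, a solution satisfies (\ref{dv}) with some $s'(t)$. If it satisfies (\ref{ctrl}) with $s(t)$, then $s'(t)-s(t)$ lies in $\ker D_u$ and in $\ker B_d^TB_d=\ker B_d$. So (\ref{dv}) holds with $s(t)$.
\end{proof}

\subsection{Proof of Lemma \ref{trace}}
\begin{proof}
Suppose that some $x\in X_0$ has $d(z,x)>\eps$ for all $z\in X_{a0}$. For each such $z$, choose a path whose output has distance greater than $\eps$ from $\By(x)$. These paths form a well-posed controller. No trajectory from $x$ has an output within $\eps$ of one of their outputs, so $\eps$ is not achievable. This proves the first claim and the inequality $\eps^*\ge\sup\inf d$.

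Now let $\eps>\sup\inf d$, and let $\Sigma_{c_a}$ be well-posed. For each $x\in X_0$, choose $z\in X_{a0}$ with $d(z,x)<\eps$. Then choose a trajectory from $x$ whose output is within $\eps$ of the controlled output from $z$. These trajectories form an $\eps$-refinement.
\end{proof}

\subsection{Proofs of Proposition \ref{sound} and Lemma \ref{strategy}}
\begin{proof}
For the proposition, let $\Sigma_{c_a}$ be well-posed and $x\in X_0$. Take $z$ from the initialization condition, and let $z(\cdot)$ be its controlled path. The first window of this path is related to $x$. Repeated use of condition~2 gives a trajectory with $((z(t),\dots,z(t+N)),x(t))\in\mathcal{R}$ for all $t$. By condition~1, its output is within $\eps$ of $w$. One such trajectory for each $x\in X_0$ is an $\eps$-refinement.

For the lemma, let $\mathcal{R}$ consist of all pairs $((z(t),\dots,z(t+N)),x(t))$ produced by the rules. Condition~1 is clear. The initialization holds because every window extends to an infinite path. For condition~2, take a pair produced at time $t$ and a successor $z'$ of $z(t+N)$. Extend $z(0),\dots,z(t+N),z'$ to an infinite path. The trajectory assigned to this path has the same state $x(t)$, and its transition at time $t$ is the required one.
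\end{proof}

\subsection{Proof of Lemma \ref{gain}}
\begin{proof}
Put $\mathcal{V}_0=\mathcal{X}_r$ and
\[
\mathcal{V}_{i+1}=\{x\in\mathcal{X}_r : Cx=0,\ A_dx\in\mathcal{V}_i+\im B_d\}.
\]
Then $\mathcal{V}_i$ consists of the states in $\mathcal{X}_r$ whose first $i$ outputs can be made zero. The sequence decreases and is constant from $i=n$ on. Hence $\mathcal{V}=\mathcal{V}_n\subseteq\ker C$ and $A_d\mathcal{V}\subseteq\mathcal{V}+\im B_d$. So some feedback makes $\mathcal{V}$ invariant. The induced system on $\mathcal{X}_r/\mathcal{V}$ is reachable, and a further feedback that vanishes on $\mathcal{V}$ makes it nilpotent.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{exact}}
\begin{proof}
Write $\delta=\delta_N(z,x_0)$. Every plan has error at most $\delta$. By convexity,
\begin{equation}\label{avg}
\|C\bar x(t)-w(t)\|\le\delta,\qquad(\bar x(t),\bar u(t))\in Z.
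\end{equation}
For $t\ge1$, plans $t-L$ and $t$ are both defined on $t,\dots,t+n-1$, because $t-L+N+1=t+n-1$. At time $t$ both have their state in $A_d^tx_0+\mathcal{X}_r$. Hence
\[
\Delta(t):=x^{t-L}(t)-x^t(t)\in\mathcal{X}_r .
\]
Each plan obeys (\ref{dv}), so
\begin{align*}
A_d\bar x(t)+B_d\bar s(t)&=\frac1L\sum_{j=t-L+1}^{t}x^j(t+1)\\
&=\bar x(t+1)+\frac1L\Delta(t+1).
\end{align*}
Therefore $\eta=\tilde x-\bar x$ satisfies $\eta(0)=0$ and $\eta(t+1)=F\eta(t)+\Delta(t+1)/L$. That is,
\begin{equation}\label{eta}
\eta(t)=\frac1L\sum_{i=0}^{t-1}F^i\Delta(t-i).
\end{equation}

\emph{Case (U).} By Lemma~\ref{dvlem}, the controlled solution is unique and $x=\tilde x$. The difference of plans $t-L$ and $t$ obeys (\ref{dv}), has the state $\Delta(t)$ at time $t$, and has outputs of norm at most $2\delta$ at the times $t,\dots,t+n-1$. Thus $\mu(\Delta(t))\le2\delta$. By Lemma~\ref{gain}, $CF^i$ vanishes on $\mathcal{X}_r$ for $i\ge n$. Now (\ref{eta}) and (\ref{kappaU}) give $\|C\eta(t)\|\le\kappa\delta/L$. Together with (\ref{avg}), this proves (\ref{pathwise}).

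\emph{Case (C).} Here $\|\Delta(t)\|\le D$. Put $\tilde u=C_u\tilde x+D_u\tilde s$. Then
\[
g:=(\tilde x,\tilde u)-(\bar x,\bar u)=(\eta,(C_u+D_uK)\eta),
\]
and (\ref{eta}) and (\ref{kappaC}) give $\|g(t)\|\le c/L$. Hence $(1-\theta)\|g(t)\|\le\theta\rho$, and we can write $(1-\theta)g(t)=\theta g'(t)$ with $\|g'(t)\|\le\rho$. By Lemma~\ref{dvlem} and linearity, the unique controlled solution is
\begin{align*}
(x,u)&=(1-\theta)(\tilde x,\tilde u)+\theta(x^\circ,u^\circ)\\
&=(1-\theta)(\bar x,\bar u)+\theta\big((x^\circ,u^\circ)+g'\big).
\end{align*}
At each time this is a convex combination of two points of $Z$. So the constraint holds, and $\|x(t)-\bar x(t)\|\le\theta D$. Since $\theta\le c/(\rho L)$, (\ref{avg}) gives (\ref{pathwise}).

In both cases $x(t)$ depends only on the plans $j\le t-1$, and hence only on $w(0),\dots,w(t+N)$. Given $\gamma>\delta_N$, choose for each $x\in X_0$ a state $z\in X_{a0}$ with $\delta_N(z,x)<\gamma$. Apply Lemma~\ref{strategy} and let $\gamma$ decrease to $\delta_N$. This gives the upper bound on $\eps_N$, which is trivial if $\delta_N=\infty$. The other inequalities are (\ref{lower}) and Proposition~\ref{sound}, and the limits follow from them.

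For the corollary, suppose that $0$ is achievable. By Lemma~\ref{trace} and (\ref{lower}), each $x\in X_0$ has a $z\in X_{a0}$ with $\delta_{n-1}(z,x)=0$. Then (\ref{pathwise}) and Lemma~\ref{strategy} give the relation. The converse is Proposition~\ref{sound}.
\end{proof}

\subsection{Proof of Proposition \ref{rate}}
\begin{proof}
Given an abstract path, let $\alpha=\pm1$ be the sign of its output $\pm2e_1$, and let $\alpha=1$ if there is none. Put $h(3j)=\alpha$ for $j\ge1$ and $h=0$ elsewhere. This trajectory respects either choice of $Z$. Its nonzero outputs are $y(1)=\alpha e_2$, $y(2)=\alpha e_3$ and $y(3j)=\alpha e_1$ for $j\ge1$. So the error is at most $1$, and $\eps^*\le1$.

Next, suppose that a trajectory has error at most $\eps$ and that a block starts at time $3j$. Both $y_2(3j+1)$ and $y_3(3j+2)$ equal $h(3j+3)-h(3j)$. This number is within $\eps$ of both $1$ and $-1$, so
\begin{equation}\label{freeze}
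|h(3j+3)-h(3j)|\le\eps-1 .
\end{equation}
In particular, $\eps^*=1$.

Now take an initialized $N$-preview relation of precision $\eps$, and put $J=\lfloor(N+1)/3\rfloor+1$. The two paths that emit $\pm2e_1$ at time $3J$ agree up to time $3J-1\ge N+1$. The relation therefore gives trajectories that follow these paths within $\eps$ and share the state $x(1)$. In particular, they share the value $h(3)$.

Suppose that $h(3)\le0$; the other case is symmetric. On the path that emits $2e_1$, (\ref{freeze}) for $j=1,\dots,J-1$ gives
\[
2-\eps\le h(3J)\le(J-1)(\eps-1).
\]
Hence $\eps\ge1+1/J\ge1+3/(N+4)$.
\end{proof}

\subsection{Proof of Lemma \ref{lossless}}
\begin{proof}
Let $(\bar F,\bar B,\bar C)$ be the system induced on $\mathcal{X}_r/\mathcal{V}$ by $(F,B_d,C)$, with $F$ from Lemma~\ref{gain}. Its dimension is $\nu\le n$, and its outputs from rest form $\mathcal{Y}$. The map $\bar F$ is nilpotent, and $\mu$ is a norm on its state space. If $\nu=0$, take $k_1=0$ and $\Theta=I$. Assume now that $\nu\ge1$.

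Let $q(\chi)$ be the infimum of $\sum_t\|y(t)\|^2$ over the outputs from the state $\chi$. This is the squared $\ell_2$ distance from the finitely supported signal $(\bar C\bar F^t\chi)_t$ to the subspace $\mathcal{Y}\cap\ell_2$. So $q$ is a quadratic form, and it is positive definite since $q\ge\mu^2$. Choose coordinates with $q(\chi)=\|\chi\|^2$. Splitting off the first time step gives
\begin{equation}\label{bellman}
\|\chi\|^2=\|\bar C\chi\|^2+\min_s\|\bar F\chi+\bar Bs\|^2 .
\end{equation}
Let $B_0$ have orthonormal columns that span $\im\bar B$, and put $A_0=(I-B_0B_0^T)\bar F$. The system $(A_0,B_0,\bar C)$ has the same state and output trajectories as before. We have $B_0^TA_0=0$, and (\ref{bellman}) reads $A_0^TA_0+\bar C^T\bar C=I$. Hence there are matrices $G,H$ such that
\[
W=\begin{bmatrix}A_0&B_0&G\\ \bar C&0&H\end{bmatrix}
\]
is square and orthogonal.

An eigenvector of $A_0$ with an eigenvalue of modulus at least $1$ would lie in $\ker\bar C$. Its real and imaginary parts would then have $\mu=0$, which is impossible. So $A_0$ is stable.

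For bounded $(a,b)$, define $e=\Theta(a,b)$ by
\[
\begin{bmatrix}\chi(t+1)\\e(t)\end{bmatrix}=W\begin{bmatrix}\chi(t)\\a(t)\\b(t)\end{bmatrix},\quad t\in\mathbb{Z},
\]
where $\chi$ is the unique bounded solution. With $\Gamma=[B_0\ G]$, the map $\Theta$ is the convolution with $\Theta_0=[0\ H]$ and $\Theta_j=\bar CA_0^{j-1}\Gamma$, $j\ge1$. Multiplying by $W^T$ gives an equivalent backward recursion, whose state equation is $\chi(t)=A_0^T\chi(t+1)+\bar C^Te(t)$. It has a unique bounded solution for each bounded $e$. So $\Theta$ is bijective and
\[
(\Theta^{-1}e)(t)=\sum_{j\ge0}\Theta_j^Te(t+j),
\]
which proves item~2.

The identities $A_0^TA_0+\bar C^T\bar C=I$ and $A_0A_0^T+\Gamma\Gamma^T=I$ give
\[
\sum_{i\ge0}\|\bar CA_0^i\|_F^2=\sum_{i\ge0}\|A_0^i\Gamma\|_F^2=\nu .
\]
We separate the even and odd powers of $A_0$ and use the Cauchy--Schwarz inequality:
\begin{align*}
\sum_{j\ge0}\|\Theta_j\|&\le1+\sum_{i\ge0}\|\bar CA_0^i\|_F\big(\|A_0^i\Gamma\|_F+\|A_0^{i+1}\Gamma\|_F\big)\\
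&\le1+2\nu .
\end{align*}
This proves item~1.

For item~3, each $\Theta(a,0)$ of the stated form is a bounded output from rest. Conversely, let $y\in\mathcal{Y}$ be bounded and generated by $\chi(t+1)=A_0\chi(t)+B_0a(t)$ with $\chi(0)=0$. Then $\mu(\chi(t))\le\|y\|_\infty$. Hence $\chi$ and $a(t)=B_0^T\chi(t+1)$ are bounded, and $y=\Theta(a,0)$.
\end{proof}

\subsection{Proof of Theorem \ref{linear}}
\begin{proof}
For a bounded signal $e$, write $(a_e,b_e)=\Theta^{-1}e$. Let $\mathcal{K}$ be the space of bounded signals $e$ on $\mathbb{T}$ with $a_e(t)=0$ for all $t\ge0$. We need two facts.

First, by item~2 of Lemma~\ref{lossless}, $\mathcal{K}$ is invariant under the left shift $e\mapsto(e(1),e(2),\dots)$. Second, a coset of $\mathcal{Y}$ that contains a bounded signal $e$ contains exactly one element of $\mathcal{K}$. Indeed, by item~3, $e-\Theta(a_e1_{t\ge0},0)$ is such an element, and $\mathcal{K}\cap\mathcal{Y}=\{0\}$.

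\emph{Construction of the interface.} For a joint initial state $\xi=(z,x)$ and any signal $v$, let $\mathcal{D}(\xi,v)$ be the set of errors $y-w$ obtained as $s$ varies. It is a coset of $\mathcal{Y}$ that depends linearly on $(\xi,v)$. Let $\mathcal{S}$ be the subspace of pairs $(\xi,v_0)$ for which $\mathcal{D}(\xi,(v_0,0,0,\dots))$ contains a bounded signal. For such a pair, let $e[\xi,v_0]$ be the element of $\mathcal{K}$ in this coset. By uniqueness, it is linear in $(\xi,v_0)$.

For each vector of a basis of $\mathcal{S}$, choose a signal $s$ that generates $e[\xi,v_0]$, and extend this choice linearly to $\mathcal{S}$. Then $s(0)$ is a linear function on $\mathcal{S}$. Any linear extension of it to all $(z,x,v_0)$ defines (\ref{lin}).

Let $(\xi,v_0)\in\mathcal{S}$, and let $\xi'$ be the next joint state under (\ref{lin}). The left shift of $e[\xi,v_0]$ lies in $\mathcal{D}(\xi',0)\cap\mathcal{K}$. So $(\xi',0)\in\mathcal{S}$, and $e[\xi',0]$ is this shift. By induction, the closed loop error from $\xi$ with the input $(v_0,0,0,\dots)$ is $e[\xi,v_0]$.

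\emph{Error bound.} Fix $\xi=(z,x)$ with $d(z,x)<\infty$, and let $\gamma>d(z,x)$. For each $v:\mathbb{T}\to S_a$, both $\mathcal{D}(\xi,v)$ and $\mathcal{D}(\xi,-v)$ contain a signal of norm at most $\gamma$. Half the difference of these signals lies in $\mathcal{D}(0,v)$ and also has norm at most $\gamma$. In particular, $(\xi,0)\in\mathcal{S}$, and $(0,v_0)\in\mathcal{S}$ for all $v_0\in S_a$.

The closed loop is causal and $0\in S_a$, so it suffices to treat finitely supported $v$. The closed loop error is then the bounded signal
\begin{equation}\label{super}
e=e[\xi,0]+\sum_{\tau\ge0}e[0,v(\tau)](\cdot-\tau).
\end{equation}
Take $e'\in\mathcal{D}(\xi,v)$ with $\|e'\|_\infty\le\gamma$. Then $e-e'$ is a bounded element of $\mathcal{Y}$. By item~3, $b_e=b_{e'}$, and $a_e(t)=a_{e'}(t)$ for $t<0$. Item~1 now gives
\begin{equation}\label{ab}
\begin{aligned}
\|b_e(t)\|&\le(2n+1)\gamma&&\text{for all }t,\\
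\|a_e(t)\|&\le(2n+1)\gamma&&\text{for }t<0.
\end{aligned}
\end{equation}
The same argument gives (\ref{ab}) for the initial state $0$ in place of $\xi$, with the same $\gamma$.

Now let $t\ge0$. By the definition of $\mathcal{K}$, neither the first term of (\ref{super}) nor the terms with $\tau\le t$ contribute to $a_e(t)$. Let $\hat e$ be the closed loop error from the state $0$ with the input $(v(t+1),v(t+2),\dots)$. The remaining terms add up to $\hat e$ delayed by $t+1$ steps. Hence $a_e(t)=a_{\hat e}(-1)$, and (\ref{ab}) for $\hat e$ gives $\|a_e(t)\|\le(2n+1)\gamma$.

Thus $\|(a_e,b_e)\|_\infty\le\sqrt2(2n+1)\gamma$, and item~1 gives $\|e\|_\infty\le\sqrt2(2n+1)^2\gamma$. Letting $\gamma$ decrease to $d(z,x)$ proves the first claim.

Finally, fix for each abstract transition one value $v\in S_a$ that produces it. Then (\ref{lin}) is a rule as in Lemma~\ref{strategy} with $N=0$. Together with Lemma~\ref{trace} and Proposition~\ref{sound}, this gives the bounds on $\eps_0$.
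\end{proof}

\subsection{Proof of Theorem \ref{gap}}
\begin{proof}
Fix $0<\eta\le1/4$, and put $\sigma=\eta/\sqrt r$ and $g_i=(-1)^i$. Each $m_i(t)=\beta_i\lambda_i^t$ is a probability distribution on $\mathbb{T}$. Choose $\lambda_1$ with $\lambda_1^N\ge1-\eta$. Then choose $I_1,\lambda_2,I_2,\dots,\lambda_r,I_r$ in this order, such that the $I_i$ are consecutive disjoint finite intervals with $m_i(I_i)\ge1-\eta$. This is possible because the mass of a fixed finite set tends to zero as $\lambda_i\to1$. The differences $\xi_i=x_i-z_i$ obey
\begin{equation}\label{xi}
\xi_i(t)+\beta_ig_iv(t)=\lambda_i\xi_i(t+1)+\beta_iu(t).
\end{equation}

\emph{Upper bound on $\eps^*$.} Let $P_{ij}=m_i(I_j)$. The absolute row sums of $P-I$ are at most $2\eta$. Given $v$, we can therefore solve
\[
\sum_jP_{ij}\alpha_j=g_i\sum_tm_i(t)v(t),\quad i=1,\dots,r,
\]
with $|\alpha_j|\le1/(1-2\eta)\le2$. Put $u=\alpha_j$ on $I_j$ and $u=0$ elsewhere. Then
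\[
\xi_i(t)=\sum_{j\ge0}m_i(j)\big(u(t+j)-g_iv(t+j)\big)
\]
is the solution of (\ref{xi}) with $\xi_i(0)=0$, and $|\xi_i(t)|\le3$. Hence
\[
\eps^*\le\frac1{1-2\eta}+3\eta .
\]

\emph{Lower bound on $\eps_N$.} Let $\mathcal{R}$ be an initialized $N$-preview relation of precision $\eps$. A window determines its first state $z$ and the inputs $v_0,\dots,v_{N-1}$ along it. To each pair in $\mathcal{R}$, attach the vector $\omega\in\R^r$ with
\[
\omega_i=x_i-z_i+\beta_ig_i\sum_{j=0}^{N-1}\lambda_i^jv_j .
\]
The set $\Omega$ of these vectors is nonempty, and it is bounded because $\sigma|x_i-z_i|\le\eps$. Put $\gamma_i=\lambda_i^Ng_i$. By condition~2 of Definition~\ref{prev} and by (\ref{xi}), for each $\omega\in\Omega$ and each $v=\pm1$ there are $\omega'\in\Omega$ and $u$ with
\begin{equation}\label{game}
\omega_i+\beta_i\gamma_iv=\lambda_i\omega_i'+\beta_iu,\quad i=1,\dots,r.
\end{equation}
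Here $|u|\le\eps$, since $u$ is the last component of the next output error.

Let $M_i=\sup_\Omega|\omega_i|$. In (\ref{game}) for $i=1$, choose the sign of $v$ such that the two terms on the left have the same sign. Taking suprema gives $M_1+\beta_1|\gamma_1|\le\lambda_1M_1+\beta_1\eps$, that is,
\[
M_1\le\eps-|\gamma_1| .
\]
For $i<r$, put $\vartheta=\beta_{i+1}/\beta_i\in(0,1)$ and $f(\omega)=\omega_{i+1}-\vartheta\omega_i$. Eliminating $u$ from (\ref{game}) gives
\begin{multline*}
f(\omega)+\beta_{i+1}(\gamma_{i+1}-\gamma_i)v\\
=\lambda_{i+1}f(\omega')+\beta_{i+1}(1-\vartheta)\omega_i' .
\end{multline*}
The same choice of sign gives
\[
\sup_\Omega|f|\le(1-\vartheta)M_i-|\gamma_{i+1}-\gamma_i| .
\]
Therefore $M_{i+1}\le\sup_\Omega|f|+\vartheta M_i\le M_i-|\gamma_{i+1}-\gamma_i|$. The $\gamma_i$ alternate in sign, and $|\gamma_i|\ge1-\eta$. Since $M_r\ge0$, we obtain
\[
\eps\ge|\gamma_1|+\sum_{i<r}|\gamma_{i+1}-\gamma_i|\ge(2r-1)(1-\eta).
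\]
As $2r-1=2n-3$, both claims follow for small $\eta$.
\end{proof}

\end{document}
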